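\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Capped multipliers in Dykstra's splitting]{The exact cost of capping
the multipliers in Dykstra's splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pang obtained an $O(1/n)$ bound on the dual gap of Dykstra's splitting by
capping the multipliers of the constraint sets and merging the excess into
one halfspace. We show that a cap that is too small also imposes this rate,
and we find the constant. Suppose the optimal multipliers are unique, let
$e_i$ be their excesses over the cap, and let
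$K=\frac12\|\sum e_i\|^2+\frac12\sum\|e_i\|^2>0$. Unless the boundary of the
halfspace eventually passes through the solution, the gap after $n$ sweeps
is asymptotic to $K/n$. This holds in logarithmic mean for arbitrary closed
convex sets, and as an ordinary limit under a second order condition. For
polyhedra, $n$ times the gap always tends to $K$, $K/4$ or $0$. The primal
error is then of order $1/n$, of order $1/\sqrt n$, or geometrically small,
respectively. The same method gives the exact rate of Haugazeau's algorithm.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $X$ be a Euclidean space and let $x_0\in X$. We study the problem
\begin{equation}\label{eq:P}
\alpha=\min_{x\in X}\ \frac12\|x-x_0\|^2+\sum_{i=1}^r h_i(x),
\end{equation}
where $0\le r_1<r$, the $h_i$ with $i\le r_1$ are real valued convex
functions, and the other $h_i=\delta_{C_i}$ are indicator functions of closed
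convex sets with nonempty intersection $\bar C$. The minimizer is denoted by
$x^*$. Our aim is to determine how the cap on the multipliers introduced in
\cite{Pan17} changes the speed of Dykstra's splitting on a given problem.

\subsection{Dykstra's splitting}

Dykstra's algorithm \cite{Dyk83,BD86} solves \eqref{eq:P} for sets by
projecting onto each in turn while keeping one multiplier $z_i$ per set. It
is block coordinate ascent on the dual problem \cite{Han88,GM89}. The version
with proximal maps in place of projections is called Dykstra's splitting.
Convergence is linear for polyhedra \cite{DH94,LT93}. Wang and Pong
\cite{WP23} extended linear convergence to $C^2$-cone reducible sets, under a
relative interior condition and a genericity condition on $x_0$.

\subsection{Capped multipliers}

The general $O(1/n)$ estimates for block coordinate methods
\cite{BT13,Bec15} rest on a bound for the iterates, which here are the
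multipliers; see also \cite{Pan16}. Pang \cite[Algorithm 2.1]{Pan17} enforces
such a bound. After each sweep, the multiplier of each set is shortened to
length at most $M$. The excess is passed to one extra block, which can be a
halfspace containing $\bar C$. If a dual solution exists, then for every
finite $M$ the dual gap is $O(1/n)$ and the primal error is $O(1/\sqrt n)$
\cite[Theorem 3.2]{Pan17}.

The cap was introduced for the sake of this proof. It has to be chosen
without knowing the optimal multipliers, and the bound of \cite{Pan17} shows
no penalty for choosing it small. We ask what the penalty is.

\subsection{Other methods that keep one aggregate}

Haugazeau's algorithm \cite{Hau68} also summarizes its past in one halfspace.
An $O(1/n)$ bound under linear regularity, and examples of slow convergence,
are given in \cite{Pan15b}. For the Frank--Wolfe method on a polytope, Canon
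and Cullum \cite{CC68} showed that zigzagging makes the error exceed
$n^{-1-\epsilon}$ infinitely often. The reason is that weight placed on a
wrong vertex can be diluted but not removed; see also \cite{Wol70}. This idea
is the starting point of our lower bounds. Bach \cite{Bac21} gives asymptotic
expansions for the Frank--Wolfe method with prescribed step sizes. We are not
aware of an exact rate for the capped algorithm, or for Haugazeau's algorithm
beyond particular examples.

\subsection{Contributions of this paper}

Let $d_n$ be the dual gap after $n$ sweeps, and let $M^*$ be the smallest cap
that accommodates a dual solution. Call a run \emph{slack} if $x^*$ is
interior to the aggregated halfspace for infinitely many $n$. For strictly
convex sets, every run that never lands exactly on $x^*$ is slack. In
Section \ref{sec:alg}, we show that no slack run with $M<M^*$ has
$d_n=o(1/n)$. Our main results are the following.
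\begin{itemize}
\item[(A)] If the dual solution is unique and $M<M^*$, then every slack run
has $d_n\sim K/n$, with $K$ as in the abstract (Theorem \ref{thm:main}). This
holds in logarithmic mean with no regularity assumption, and as an ordinary
limit for the usual classes of sets. The constant depends only on $M$ and the
optimal multipliers. In particular, it does not depend on the curvature of
the sets, on their numbering, or on the initial multipliers.
\item[(B)] In the same setting, the threshold $M^*$ is exact
(Proposition \ref{prop:above}).
\item[(C)] For polyhedra and $M<M^*$ there are exactly three regimes, whether
or not the dual solution is unique (Theorem \ref{thm:poly}). Both rates in
\cite[Theorem 3.2]{Pan17} are attained by two halfplanes.
\item[(D)] Haugazeau's algorithm obeys a similar law for sets with linearly
independent normals at $x^*$ (Theorem \ref{thm:haug}).
\end{itemize}
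The constants all come from one Lyapunov argument, Lemma \ref{lem:seq}, which
requires no linearization of the iteration.

\subsection{Notation}

We write $P_C$ for the projection onto $C$, $N_C$ for its normal cone,
$\partial C$ for its boundary, and $h^*$ for the conjugate of $h$. The symbols
$c_1,c_2,\dots$ are positive constants, local to each proof. We write
$a_n\asymp a_n'$ if $a_n=O(a_n')$ and $a_n'=O(a_n)$.

\section{Dykstra's splitting with capped multipliers}\label{sec:alg}

As in \cite[Section 3]{Pan17}, we assume that there is a \emph{dual
solution}, that is, a $z^*\in X^r$ with
\[
z_i^*\in\partial h_i(x^*)\ \text{ for all } i,\qquad \sum_i z_i^*=x_0-x^*.
\]
These are the maximizers of the dual function
\[
F(z)=\tfrac12\|x_0\|^2-\tfrac12\Big\|x_0-\sum_i z_i\Big\|^2-\sum_i h_i^*(z_i).
\]
Let $M^*$ be the infimum of $\max_{i>r_1}\|z_i^*\|$ over all dual solutions.

\subsection{Algorithm description and commentary}

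Fix $M\in[0,\infty)$. Let $B_i=X$ for $i\le r_1$, and let
$B_i=\{z:\|z\|\le M\}$ for $i>r_1$.

\begin{alg}\label{alg:cap}
(Capped Dykstra splitting) Choose $z_i^0\in B_i$. Set $x^0=x_0-\sum_i z_i^0$,
$w^0=0$, $\beta_0=0$ and $H^0=X$. For $n=1,2,\dots$, do the following.
\begin{enumerate}
\item \textbf{Proximal steps.} Let $x^{n,0}=x^{n-1}$. For $i=1,\dots,r$, let
\[
x^{n,i}=\operatorname{prox}_{h_i}(x^{n,i-1}+z_i^{n-1}),\qquad
\tilde z_i^n=x^{n,i-1}+z_i^{n-1}-x^{n,i}.
\]
\item \textbf{Halfspace step.} Let $x^n=P_{H^{n-1}}(x^{n,r}+w^{n-1})$. Define
$t_n\ge0$ by $x^{n,r}+w^{n-1}-x^n=t_nw^{n-1}$, with $t_n=0$ if $w^{n-1}=0$.
\item \textbf{Aggregation.} Let $z_i^n=P_{B_i}(\tilde z_i^n)$ and
$u_i^n=\tilde z_i^n-z_i^n$, and let
\[
w^n=t_nw^{n-1}+\sum_i u_i^n,\qquad
\beta_n=t_n\beta_{n-1}+\sum_i\ip{u_i^n}{x^{n,i}}.
\]
If $w^n=0$, reset $\beta_n$ to $0$. Let $H^n=\{x:\ip{w^n}{x}\le\beta_n\}$.
\end{enumerate}
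\end{alg}

For $i>r_1$ we have $u_i^n\in N_{C_i}(x^{n,i})$, so $H^n\supset\bar C$. Also,
$x^n=x_0-\sum_i z_i^n-w^n$.

\begin{rem}
(Relation to \cite{Pan17}) Algorithm \ref{alg:cap} is
\cite[Algorithm 2.1]{Pan17} with single blocks in cyclic order and no
additional cuts in its line 8. The vector $w^n$ is the multiplier of block
$r+1$. We form $H^n$ by adding inequalities. This meets the requirements of
line 18 there, and it agrees with \cite[Proposition 2.8]{Pan17} when the
merged normals are linearly independent. Our results concern this basic form
of the method, and not the variants that solve larger quadratic programs.
\end{rem}

The dual gap after $n$ sweeps and the slack of $H^n$ at $x^*$ are
\[
d_n=\alpha-\Big(\tfrac12\|x_0\|^2-\tfrac12\|x^n\|^2-\sum_i h_i^*(z_i^n)-\beta_n\Big),
\qquad b_n=\beta_n-\ip{w^n}{x^*}\ge0 .
\]
Neither changes if we translate the problem or add constants to the $h_i$.
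\emph{In all proofs we assume that $x^*=0$ and $h_i(0)=0$.} Then $h_i^*\ge0$,
$h_i^*(z_i^*)=0$, $b_n=\beta_n$, and
\begin{equation}\label{eq:gap}
d_n=\tfrac12\|x^n\|^2+\sum_i h_i^*(z_i^n)+b_n .
\end{equation}
We record the steps of sweep $n$ in a vector $\Delta^n\in X^{r+1}$. Let
\[
\epsilon_n=1-t_n,\quad \Delta_i^n=\tilde z_i^n-z_i^{n-1}\ \ (i\le r),\quad
\Delta_{r+1}^n=-\epsilon_nw^{n-1},\quad s_n=\|\Delta^n\|.
\]
Then $x^{n,i}-x^n=\sum_{j>i}\Delta_j^n$ and $\|z^n-z^{n-1}\|\le s_n$.

\subsection{Basic estimates}

Parts (a) and (b) below follow the proof of \cite[Theorem 3.2]{Pan17}. We
keep the term $\frac12\|x^n\|^2$ in \eqref{eq:key}, as it is needed later.

\begin{lem}\label{lem:basic}
(One sweep) With the normalization above, the following hold.
\begin{enumerate}
\item[(a)] $\frac12s_n^2\le d_{n-1}-d_n$ for $n\ge2$, and $z^n$ and $w^n$ are
bounded.
\item[(b)] For every dual solution $z^*$,
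\begin{equation}\label{eq:key}
d_n+\tfrac12\|x^n\|^2\le\sum_{i=1}^r\ip{x^{n,i}-x^n}{\tilde z_i^n-z_i^*}.
\end{equation}
Consequently $d_n=O(1/n)$ and $\sum_{m<n\le2m}s_n=O(1)$.
\item[(c)] If $M<M^*$, then $\liminf\|w^n\|>0$ and $\epsilon_n=O(s_n)$. For
large $n$,
\begin{equation}\label{eq:dilute}
t_n>0,\qquad b_n\ge t_nb_{n-1},\qquad b_{n-1}=\ip{x^n}{w^{n-1}}.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
\textbf{Proof of (a):} Each of the $r+1$ steps minimizes the gap exactly over
a block in which it is $1$-strongly convex. Together they reduce the gap by
at least $\frac12s_n^2$. Aggregation does not increase it, because
$\delta_{C_i}^*(\tilde z_i^n)=\delta_{C_i}^*(z_i^n)+\ip{u_i^n}{x^{n,i}}$. Since
$d_1<\infty$, the points $x^n$ and $x^{n,i}$ are bounded. So are the
subgradients $z_i^n$ for $i\le r_1$. The other $z_i^n$ are capped, and
$w^n=x_0-x^n-\sum_i z_i^n$.

\textbf{Proof of (b):} Since $x^{n,i}\in\partial h_i^*(\tilde z_i^n)$, we have
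$h_i^*(\tilde z_i^n)\le\ip{x^{n,i}}{\tilde z_i^n-z_i^*}$. Complementary
slackness gives $t_nb_{n-1}=\ip{x^n}{t_nw^{n-1}}$. Hence
\[
d_n\le\tfrac12\|x^n\|^2+\sum_i\ip{x^{n,i}}{\tilde z_i^n-z_i^*}+\ip{x^n}{t_nw^{n-1}}.
\]
This is \eqref{eq:key}, because $\sum_i(\tilde z_i^n-z_i^*)+t_nw^{n-1}=-x^n$.
Thus $d_n=O(s_n)$, and (a) gives $d_{n-1}\ge d_n+c_1d_n^2$. This recurrence
implies $d_n=O(1/n)$ \cite[Lemma 3.8]{Bec15}. Finally,
$\sum_{m<n\le2m}s_n\le\sqrt{2md_m}$ by the Cauchy--Schwarz inequality.

\textbf{Proof of (c):} Suppose $w^n\to0$ along a subsequence. By
\eqref{eq:gap} and lower semicontinuity, a cluster point $z$ of $z^n$ along it
has $\sum_i z_i=x_0$ and $h_i^*(z_i)=0$. So $z$ is a dual solution with
$z_i\in B_i$, contrary to $M<M^*$. The rest follows from
$|\epsilon_n|\,\|w^{n-1}\|\le s_n\to0$ and $\ip{u_i^n}{x^{n,i}}\ge0$.
\end{proof}

By \eqref{eq:dilute}, a run with $M<M^*$ is slack exactly when $b_n>0$ for
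all large $n$.

\begin{rem}
(When a run is slack) The inequality that defines $H^n$ is a nonnegative
combination of supporting inequalities of the $C_i$ at earlier iterates. So
$b_n>0$ as soon as one inequality with positive weight is strict at $x^*$. If
$C_i$ is strictly convex, every supporting inequality at a point other than
$x^*$ is strict at $x^*$.
\end{rem}

The next result is the dilution argument of \cite{CC68,Wol70} in our setting.

\begin{prop}\label{prop:lower}
(A general lower bound) If $M<M^*$ and the run is slack, then
$\sum_{n\le N}d_n\asymp\log N$. In particular, $d_n$ is not $o(1/n)$.
\end{prop}

\begin{proof}
The upper bound follows from Lemma \ref{lem:basic}(b). Fix a large $m$. Since
$b_N=O(1/N)$ and $\log t_n=O(s_n)$, \eqref{eq:dilute} gives
\[
\log N-O(1)\le\log\frac{b_m}{b_N}\le c_1\sum_{m<n\le N}s_n
\le c_1\Big(\log N\sum_{m<n\le N}ns_n^2\Big)^{1/2}.
\]
By Lemma \ref{lem:basic}(a) and summation by parts, the last sum is at most
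$O(1)+2\sum_{n\le N}d_n$.
\end{proof}

\section{The exact rate when the dual solution is unique}\label{sec:exact}

In this section the dual solution $z^*$ is unique. Define
\begin{equation}\label{eq:K}
\bar z_i=P_{B_i}(z_i^*),\qquad e_i=z_i^*-\bar z_i,\qquad
K=\tfrac12\Big\|\sum_i e_i\Big\|^2+\tfrac12\sum_i\|e_i\|^2 .
\end{equation}
Then $K>0$ exactly when $M<M^*$. Consider the following condition on $h_i$.
\begin{itemize}
\item[(S)] There is a constant $c$ such that, for all $x$ near $x^*$ and all
$z\in\partial h_i(x)$,
\[
h_i(x^*)-h_i(x)-\ip{z}{x^*-x}\le c\,(1+\|z\|)\,\|x-x^*\|^2 .
\]
\end{itemize}
For sets, this is the second order supporting hyperplane property of
\cite{Pan15a}. It holds for polyhedral functions and sets, and for functions
with a locally Lipschitz gradient. It also holds for $C^2$-cone reducible
sets, which include sets with $C^2$ boundary and the second order and
semidefinite cones. Indeed, such a set is locally the preimage of a cone
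under a $C^2$ submersion $\Xi$ with $\Xi(x^*)=0$. A normal at $x$ is
$z=D\Xi(x)^*\lambda$ with $\ip{\lambda}{\Xi(x)}=0$ and $\|\lambda\|=O(\|z\|)$.
So
\[
\ip{z}{x-x^*}=\ip{\lambda}{D\Xi(x)(x-x^*)-\Xi(x)}=O(\|z\|\,\|x-x^*\|^2).
\]

\begin{thm}\label{thm:main}
(Exact rate) Suppose the dual solution is unique, $M<M^*$, and the run is
slack.
\begin{enumerate}
\item[(i)] We have $\sum_{n\le N}|d_n-K/n|=o(\log N)$.
\item[(ii)] If every $h_i$ satisfies (S), then
\[
\lim_{n\to\infty}nd_n=K,\qquad
\liminf_{n\to\infty}n\|x^n-x^*\|>0,\qquad \|x^n-x^*\|=o(1/\sqrt n).
\]
When $M=0$, condition (S) is not needed for the sets.
\end{enumerate}
\end{thm}

Here is the idea. In a late sweep, the halfspace step removes a fraction
$\epsilon_n$ of $w^{n-1}$, and set $i$ returns about $\epsilon_ne_i$. These
steps lower the gap by about $K\epsilon_n^2$. The gap consists mostly of $b_n$,
which drops by about $\epsilon_nd_n$. Equating the two suggests
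$d_{n-1}-d_n=d_n^2/K$. We can justify these relations only on average, and we
first prove a lemma for which averages suffice.

\subsection{A lemma on sequences}

Call a sequence $\rho_n$ of scalars or vectors \emph{negligible} if
\[
\lim_{m\to\infty}\ \max_{m\le m'\le2m}\Big\|\sum_{m<n\le m'}\rho_n\Big\|=0 .
\]
Its sums over $m<n\le N$ are then $o(1)$ if $m\to\infty$ with $N/m$ bounded,
and $o(\log N)$ if $m$ is fixed. We write $a_n\approx a_n'$ if $a_n-a_n'$ is
negligible, and $a_n\preceq a_n'$ if $a_n-a_n'$ is bounded above by a
negligible sequence.

\begin{lem}\label{lem:seq}
(Rate from averaged relations) Let $d_n,b_n,p_n,\mu_n$ and $\kappa$ be
nonnegative numbers, and let $\Delta^n$ and $E\ne0$ be vectors in a Euclidean
space. Put $s_n=\|\Delta^n\|$ and $K=\frac12\|E\|^2$. Suppose that for large
$n$,
\begin{enumerate}
\item[(L1)] $0<b_n\le d_n$, $\ \frac12s_n^2\le d_{n-1}-d_n$, $\ d_n=O(p_n)$,
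$\ p_n=O(s_n)$, $\ \mu_n=O(1)$;
\item[(L2)] $\log(b_{n-1}/b_n)\preceq p_n$;
\item[(L3)] $\mu_{n+1}-\mu_n\preceq-p_n\mu_n$;
\item[(L4)] $\Delta^n\approx p_nE+O(p_n\sqrt{\mu_n})$;
\item[(L5)] $d_n+\kappa(d_n-b_n)\preceq Kp_n+O(p_n\sqrt{\mu_n})$.
\end{enumerate}
Then $\sum_{n\le N}|d_n-K/n|=o(\log N)$. If $\kappa>0$, then $nd_n\to K$ and
$nb_n\to K$.
\end{lem}

\begin{proof}
As in Lemma \ref{lem:basic}(b), (L1) gives $d_n=O(1/n)$ and
$\sum_{m<n\le2m}p_n=O(1)$. Define
\begin{align*}
V_n&=K\log(nb_n)-nd_n,\\
R_n&=n\big(d_{n-1}-d_n-\tfrac12s_n^2\big)+\tfrac n2\|\Delta^n-E/n\|^2\ \ge0 .
\end{align*}
The function $t\mapsto K\log t-t$ has its only maximum at $t=K$, so
\begin{equation}\label{eq:Vmax}
V_n=[K\log(nb_n)-nb_n]-n(d_n-b_n)\le K\log K-K .
\end{equation}

\textbf{Step 1: $V_n$ is almost increasing.} Expanding the square gives
\[
R_n=(n-1)d_{n-1}-nd_n+d_{n-1}-\ip{\Delta^n}{E}+K/n .
\]
We have $d_{n-1}\approx d_n$. Using (L4) and (L5), and then (L2), we obtain
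\begin{align}
R_n+\kappa(d_n-b_n)
&\preceq(n-1)d_{n-1}-nd_n+K(1/n-p_n)+O(p_n\sqrt{\mu_n})\notag\\
&\preceq V_n-V_{n-1}+O(p_n\sqrt{\mu_n}).\label{eq:master}
\end{align}
Let $\gamma_n=d_{n-1}-d_n-K/n^2$. Then $n\gamma_n=R_n+\ip{\Delta^n-E/n}{E}$,
and $\|\Delta^n-E/n\|\le\sqrt{2R_n/n}$. With $R=\sum_{m<n\le N}R_n$, it follows
that
\begin{gather}
\sum_{m<n\le N}n|\gamma_n|\le R+2\sqrt{KR\log(N/m)},\label{eq:gamma}\\
d_m-\frac Km=d_N-\frac KN+\sum_{m<n\le N}\gamma_n+O(m^{-2}).\label{eq:tele}
\end{gather}

\textbf{Step 2: The logarithmic mean.} All sums in this step run from a fixed
large index to $N$. By (L3), $\sum p_n\mu_n=o(\log N)$. Since
$\sum p_n=O(\log N)$, the Cauchy--Schwarz inequality gives
$\sum p_n\sqrt{\mu_n}=o(\log N)$. Now \eqref{eq:master} and \eqref{eq:Vmax}
give $\sum R_n=o(\log N)$, and \eqref{eq:gamma} gives
$\sum n|\gamma_n|=o(\log N)$. Taking absolute values in \eqref{eq:tele} and
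summing over $m$ proves the first assertion.

\textbf{Step 3: A subsequence on which $V_n$ is lowest.} Let
$V_*=\liminf V_n$. From now on $N$ runs along a subsequence with
$V_N\to V_*$. If $V_*=-\infty$, we choose each $V_N$ to be below all earlier
values. In either case, for each fixed $\lambda>1$,
\begin{equation}\label{eq:low}
V_N\le V_m+o(1)\quad\text{uniformly for } N/\lambda\le m\le N .
\end{equation}
We claim that $\mu_k\to0$ uniformly for $N/\lambda\le k\le N$.

Fix $\lambda'>\lambda$. Since $nd_n$ is bounded, (L2) and \eqref{eq:low} for
$\lambda'$ give $\sum_{N/\lambda'<n\le N}p_n\ge\log\lambda'-c_1-o(1)$. So the
sum of $p_n$ over $I=\{n:N/\lambda'<n\le N/\lambda\}$ is at least
$\log\lambda'-c_2-o(1)$. By (L3), we have $\mu_k\le\mu_n+o(1)$ for $n\in I$,
and $\sum_{n\in I}p_n\mu_n\le c_3+o(1)$. The constants do not depend on
$\lambda'$. Hence $\limsup_N\max_k\mu_k\le c_3/(\log\lambda'-c_2)$ for all
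large $\lambda'$, which proves the claim.

\textbf{Step 4: The limit.} Let $\kappa>0$, and fix a large $\lambda$. By the
claim, \eqref{eq:master} and \eqref{eq:low}, the sums of $R_n$ and of
$d_n-b_n$ over $N/\lambda<n\le N$ tend to $0$. We can therefore choose
$m\in(N/\lambda,2N/\lambda]$ with $m(d_m-b_m)\to0$. By \eqref{eq:gamma} and
\eqref{eq:tele},
\[
md_m=K+\frac mN(Nd_N-K)+o(1)=K+O(1/\lambda)+o(1).
\]
So $V_m\ge K\log K-K-O(1/\lambda)-o(1)$. Summing \eqref{eq:master} over
$m<n\le N$ gives $V_N\ge V_m-o(1)$. As $\lambda$ is arbitrary,
$V_*\ge K\log K-K$. By \eqref{eq:Vmax}, this forces $nb_n\to K$ and
$n(d_n-b_n)\to0$ along the whole sequence.
\end{proof}

\subsection{Averaging Algorithm \ref{alg:cap}}

We use three ways of recognizing negligible sequences.
\begin{enumerate}
\item[(N1)] The differences of a sequence that tends to zero are negligible.
\item[(N2)] A sequence that is $o(s_n)$ is negligible.
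\item[(N3)] The product of a negligible sequence with $\psi(z^{n-1})$ is
negligible if $\psi$ is Lipschitz on a set containing the $z^n$. This includes
inner products.
\end{enumerate}
The first is clear. The other two follow from $\sum_{m<n\le2m}s_n=O(1)$. For
(N3), sum by parts and use $\|z^n-z^{n-1}\|\le s_n$.

We split $w^n$ according to the sets it came from. Let $w_i^0=0$ and
$w_i^n=t_nw_i^{n-1}+u_i^n$, and reset all $w_i^n$ to $0$ whenever $w^n=0$. Then
$w^n=\sum_i w_i^n$, and sublinearity gives
$\sum_{i>r_1}\delta_{C_i}^*(w_i^n)\le b_n$. So the value of $F$ at
$(z_i^n+w_i^n)_{i=1}^r$ is at least $\alpha-d_n$. If a closed convex function on
a Euclidean space has a unique minimizer, then every minimizing sequence
converges to it. Hence, for any $M$,
\begin{equation}\label{eq:eta}
\eta_i^n:=z_i^n+w_i^n-z_i^*\to0 .
\end{equation}
If there is no reset in sweep $n$, then for $i\le r$,
\begin{equation}\label{eq:balance}
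\Delta_i^n=\epsilon_nw_i^{n-1}+\eta_i^n-\eta_i^{n-1}.
\end{equation}
Let $E=(e_1,\dots,e_r,-\sum_i e_i)$, so that $K=\frac12\|E\|^2$. Define
\[
y_i^n=z_i^*-z_i^{n-1},\quad
\mu_n=\sum_i\|z_i^{n-1}-\bar z_i\|^2,\quad
K_n=\tfrac12\Big\|\sum_i y_i^n\Big\|^2+\tfrac12\sum_i\|y_i^n\|^2 .
\]
Note that $y_i^n=e_i+O(\sqrt{\mu_n})$ and $K_n=K+O(\sqrt{\mu_n})$. When $K_n>0$,
define $p_n$ so that $K_np_n$ is the right side of \eqref{eq:key}. Thus
\begin{equation}\label{eq:p}
d_n+\tfrac12\|x^n\|^2\le K_np_n .
\end{equation}

\begin{lem}\label{lem:avg}
(Averaged sweep) If the dual solution is unique and $M<M^*$, then
$0\le p_n=O(s_n)$, $d_n=O(p_n)$, and
\[
p_n\approx\epsilon_n,\qquad
\Delta^n\approx p_nE+O(p_n\sqrt{\mu_n}),\qquad
\mu_{n+1}-\mu_n\preceq-2p_n\mu_n .
\]
\end{lem}

\begin{proof}
The numbers $K_n$ are bounded and at least $\frac12(M^*-M)^2$, which gives the
first two assertions. We have $w_i^{n-1}=y_i^n+o(1)$ by \eqref{eq:eta}, and
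$\epsilon_n=O(s_n)$. So \eqref{eq:balance}, (N1) and (N2) give
\begin{equation}\label{eq:steps}
\Delta_i^n\approx\epsilon_ny_i^n\ \ (i\le r),\qquad
\Delta_{r+1}^n\approx-\epsilon_n\sum_j y_j^n .
\end{equation}
Hence $x^{n,i}-x^n\approx-\epsilon_n\sum_{j\le i}y_j^n$. Since
$\tilde z_i^n-z_i^*=-y_i^n+O(s_n)$, rules (N2) and (N3) give
\[
K_np_n\approx\epsilon_n\sum_{1\le j\le i\le r}\ip{y_j^n}{y_i^n}=K_n\epsilon_n .
\]
By (N3) we may divide by $K_n$, so $p_n\approx\epsilon_n$. By (N3) again we may
replace $\epsilon_n$ by $p_n$ in \eqref{eq:steps}. This gives the formula for
$\Delta^n$.

Finally, $P_{B_i}$ is nonexpansive and fixes $\bar z_i$, so
\[
\mu_{n+1}-\mu_n\le2\sum_{i\le r}\ip{\Delta_i^n}{z_i^{n-1}-\bar z_i}+s_n^2
\approx2p_n\sum_i\ip{y_i^n}{z_i^{n-1}-\bar z_i}.
\]
Here $y_i^n=e_i-(z_i^{n-1}-\bar z_i)$, and $\ip{e_i}{z_i^{n-1}-\bar z_i}\le0$
because $\bar z_i=P_{B_i}(z_i^*)$. So the last sum is at most $-\mu_n$.
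\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemmas \ref{lem:basic} and \ref{lem:avg} give (L1), (L3) and (L4). By
\eqref{eq:dilute},
\[
\log(b_{n-1}/b_n)\le-\log t_n=\epsilon_n+O(s_n^2)\approx p_n,
\]
which is (L2). Inequality \eqref{eq:p} gives (L5) with $\kappa=0$, and (i)
follows from Lemma \ref{lem:seq}.

For (ii), the left side of (S) at $x=x^{n,i}$ and $z=\tilde z_i^n$ equals
$h_i^*(\tilde z_i^n)$. So
\[
h_i^*(z_i^n)\le h_i^*(\tilde z_i^n)=O(\|x^{n,i}\|^2)=O(\|x^n\|^2+s_n^2).
\]
If $M=0$ and $i>r_1$, then $h_i^*(z_i^n)=0$ without (S). By \eqref{eq:gap},
there is a $\kappa>0$ with $\kappa(d_n-b_n)\preceq\frac12\|x^n\|^2$. Now
\eqref{eq:p} gives (L5) with this $\kappa$, so $nd_n\to K$ and $nb_n\to K$. The
primal estimates follow from $b_{n-1}=\ip{x^n}{w^{n-1}}$ and
$\frac12\|x^n\|^2\le d_n-b_n$.
\end{proof}

\subsection{Caps at or above the threshold}

Call a cone \emph{acute} if any two of its elements have a nonnegative inner
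product. Sets with smooth boundary, boxes with interior, and self-dual cones
all have acute normal cones.

\begin{prop}\label{prop:above}
(Exactness of the threshold) Suppose the dual solution is unique.
\begin{enumerate}
\item[(i)] If $M\ge M^*$, then $\sum_{n\le N}d_n=o(\log N)$ for every run.
\item[(ii)] If $M>M^*$ and the cones $N_{C_i}(x^*)$ are acute, then $u_i^n=0$
for all $i$ and all large $n$. The algorithm eventually coincides with
Dykstra's splitting, with at most one fixed redundant halfspace added.
\end{enumerate}
\end{prop}

\begin{proof}
\textbf{Proof of (i):} Here $\bar z=z^*$, so $\mu_n=\sum_i\|y_i^n\|^2$ and
$\frac12\mu_n\le K_n\le\frac{r+1}2\mu_n$. Fix $\delta>0$. Take a smooth function
$g$ with $0\le g'\le1$, with $g'=0$ on $[0,\delta]$, and with $g'=1$ on
$[2\delta,\infty)$.

Consider the large $n$ with $\mu_n\ge\delta$. For these $n$, the norm of
$w^{n-1}$ is bounded away from $0$, since otherwise the proof of Lemma
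\ref{lem:basic}(c) would produce a second dual solution. So for these $n$ we
have $\epsilon_n=O(s_n)$, there is no reset, and $K_n\ge\delta/2$. These were the
only uses of $M<M^*$ in Lemma \ref{lem:avg}. Both $g'(\mu_n)$ and
$g'(\mu_n)/K_n$, extended by zero, are Lipschitz functions of $z^{n-1}$ on
bounded sets. By (N3), the relations in that proof hold after multiplication
by $g'(\mu_n)$. Therefore
\[
g(\mu_{n+1})-g(\mu_n)\approx g'(\mu_n)(\mu_{n+1}-\mu_n)
\preceq-2g'(\mu_n)p_n\mu_n\le-\tfrac4{r+1}\,g'(\mu_n)\,d_n .
\]
So the sweeps with $\mu_n\ge2\delta$ contribute $o(\log N)$ to
$\sum_{n\le N}d_n$. In the other sweeps, \eqref{eq:key} gives
$d_n\le c_1(\sqrt\delta+s_n)s_n$, so they contribute at most
$c_2\sqrt\delta\log N+O(1)$. The constants $c_1$ and $c_2$ do not depend on
$\delta$, and (i) follows.

\textbf{Proof of (ii):} For $i>r_1$, let $(z_i,w_i)$ be a cluster point of
$(z_i^n,w_i^n)$. Since $d_n\to0$, we have
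$\delta_{C_i}^*(z_i)=\delta_{C_i}^*(w_i)=0$. So both vectors lie in
$N_{C_i}(0)$. Their sum is $z_i^*$ by \eqref{eq:eta}, and acuteness gives
$\|z_i\|\le\|z_i^*\|<M$. As $s_n\to0$, we get $\|\tilde z_i^n\|<M$ for large $n$.
\end{proof}

\section{Three regimes for polyhedra}\label{sec:poly}

In this section $r_1=0$ and each $C_i$ is a polyhedron. A dual solution then
exists, but it need not be unique. Let
\[
G=\{x\in\bar C:\ip{x_0-x^*}{x-x^*}=0\}
\]
be the face of $\bar C$ exposed by $x_0-x^*$. The rate is decided by how much
of $G$ lies on the boundary of the aggregated halfspace.

\begin{thm}\label{thm:poly}
(Trichotomy) If $M<M^*$, then exactly one of the following holds.
\begin{enumerate}
\item[(i)] $x^*\notin\partial H^n$ for all large $n$. In this case
$d_n\asymp1/n$ and $\|x^n-x^*\|\asymp1/n$.
\item[(ii)] $x^*\in\partial H^n$ and $G\not\subset\partial H^n$ for all large
$n$. In this case $d_n\asymp1/n$ and $\|x^n-x^*\|\asymp1/\sqrt n$.
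\item[(iii)] $G\subset\partial H^n$ for all large $n$. In this case $d_n$ and
$\|x^n-x^*\|$ tend to zero at a linear rate.
\end{enumerate}
If the dual solution is unique, then $nd_n$ tends to $K$, $K/4$ and $0$
respectively, and in case (ii) we have $\sqrt n\,\|x^n-x^*\|\to\sqrt{K/2}$.
\end{thm}

\begin{proof}
Throughout, $n$ is large. Let $T_i$ be the tangent cone of $C_i$ at $0$. It
agrees with $C_i$ near $0$, and $x^{n,i}\to0$. So $\tilde z_i^n$, $z_i^n$ and
$u_i^n$ lie in the polar cone of $T_i$ and are orthogonal to $x^{n,i}$. Hence
\begin{equation}\label{eq:poly}
b_n=t_nb_{n-1},\qquad d_n=b_n+\tfrac12\|x^n\|^2 .
\end{equation}
Since $x_0$ is polar to $\bigcap_i T_i$, the cone generated by $G$ is
\[
L=\Big\{v\in\bigcap_i T_i:\ip{v}{x_0}\ge0\Big\},
\]
and $L$ is orthogonal to $x_0$. Define
\begin{equation}\label{eq:phi}
\varphi(w)=\max_{v\in L}\big(-\ip vw-\tfrac12\|v\|^2\big)=\tfrac12\|P_L(-w)\|^2 .
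\end{equation}
Since $\ip{v}{u_i^n}\le0$ for $v\in L$, we have
\begin{equation}\label{eq:phidilute}
\varphi(w^n)\ge t_n^2\varphi(w^{n-1}).
\end{equation}
If $b_n=0$, then $w^n$ is polar to $L$, so $\varphi(w^n)=0$ exactly when
$G\subset\partial H^n$. The three cases are therefore $b_n>0$,
$\ b_n=0<\varphi(w^n)$, and $b_n=\varphi(w^n)=0$. By \eqref{eq:poly} and
\eqref{eq:phidilute}, one of them holds for all large $n$.

\textbf{Step 1: $\varphi(w^n)$ measures the primal error.} The point $x^n$ is
within $O(s_n)$ of each cone $T_i\cap(\tilde z_i^n)^\perp$, because $x^{n,i}$
belongs to it. Moreover,
\[
\ip{x^n}{x_0}=\|x^n\|^2+\sum_i\ip{x^n-x^{n,i}}{\tilde z_i^n}+t_nb_{n-1}\ge-c_1s_n .
\]
Hoffman's theorem \cite{Hof52} bounds the distance to an intersection of
polyhedral cones by a constant times the largest distance to one of them. Our
cones are faces of the $T_i$, so only finitely many occur. Hence there is a
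$v^n\in L$ that is orthogonal to all $\tilde z_i^n$ and has
$\|v^n-x^n\|=O(s_n)$.

For $v\in L$, we have
$-\ip{v}{w^n}=\ip{v}{x^n}+\sum_i\ip{v}{z_i^n}\le\ip{v}{x^n}$, with equality at
$v=v^n$. So the objective in \eqref{eq:phi} for $w=w^n$ is at most
$\frac12\|x^n\|^2$ on $L$, and it equals
$\frac12\|x^n\|^2-\frac12\|x^n-v^n\|^2$ at $v^n$. This objective is strongly
concave, and we conclude that
\begin{equation}\label{eq:chi}
0\le\chi_n:=\tfrac12\|x^n\|^2-\varphi(w^n)=O(s_n^2),\qquad
\|P_L(-w^n)-v^n\|=O(s_n).
\end{equation}

\textbf{Step 2: The order of $d_n$.} Let $\Phi_n=b_n+\varphi(w^n)$, so that
$d_n=\Phi_n+\chi_n$. By \eqref{eq:poly} and \eqref{eq:phidilute},
\begin{equation}\label{eq:Phi}
\Phi_n\ge(1-c_2s_n)\Phi_{n-1}.
\end{equation}
Lemma \ref{lem:basic}(a) now gives
$\frac12s_n^2\le c_2s_n\Phi_{n-1}+\chi_{n-1}-\chi_n$. Together with
\eqref{eq:chi}, this yields
\begin{equation}\label{eq:rec}
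(1+c_3)\chi_n\le\chi_n+\tfrac14s_n^2\le\chi_{n-1}+c_2^2\Phi_{n-1}^2 .
\end{equation}
In case (iii) we have $\Phi_n=0$, so $d_n=\chi_n$ converges linearly.

In the other two cases, $0<\Phi_{n-1}\le(1+o(1))\Phi_n$. So \eqref{eq:rec}
shows first that $\chi_n/\Phi_n^2$ is bounded, and then that
\begin{equation}\label{eq:s}
s_n=O(\Phi_{n-1})=O(\Phi_n)=O(1/n).
\end{equation}
By \eqref{eq:Phi} and \eqref{eq:s}, $1/\Phi_n\le1/\Phi_{n-1}+O(1)$. Hence
$d_n\asymp1/n$. In case (ii) we have $d_n=\frac12\|x^n\|^2$, which gives the
primal rate.

\textbf{Step 3: The primal rate in case (i).} Let $J_n=w^n/b_n$ and
$a_n=\sqrt{\varphi(J_n)}$. We show that $a_n$ is bounded. The increment
$J_n-J_{n-1}=\sum_i u_i^n/b_n$ is orthogonal to $v^n$ and polar to $L$. In
particular, $a_n$ is nondecreasing. Choose $v_0\in L$ such that $v_0+v\in L$ for
all $v\in\operatorname{span}L$ with $\|v\|\le1$. Then
\[
|\ip{v}{J_n-J_{n-1}}|\le\|v\|\,\ip{v_0}{J_{n-1}-J_n}
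\quad\text{for all } v\in\operatorname{span}L .
\]
The function $\varphi$ is convex with gradient $-P_L(-w)$. So by
\eqref{eq:chi} and \eqref{eq:s},
\[
a_n^2-a_{n-1}^2\le\frac{\ip{v^n-P_L(-w^n)}{J_n-J_{n-1}}}{b_n}
\le c_4\frac{\Phi_n}{b_n}\ip{v_0}{J_{n-1}-J_n}.
\]
For $m<n\le N$, we have
$\Phi_n/b_n=1+\sqrt{\varphi(w^n)}\,a_n\le1+\sqrt{d_m}\,a_N$. Also
$-\ip{v_0}{J_N}\le\sqrt2\,\|v_0\|a_N$. Summing gives
\[
a_N^2\le a_m^2+c_4\big(1+\sqrt{d_m}\,a_N\big)
\big(\ip{v_0}{J_m}+\sqrt2\,\|v_0\|a_N\big).
\]
Fix $m$ so large that $c_4\sqrt{2d_m}\,\|v_0\|\le\frac12$. It follows that $a_N$
is bounded. Thus $\varphi(w^n)=O(b_n^2)$, and $\|x^n\|=O(1/n)$ by
\eqref{eq:chi} and \eqref{eq:s}. Now \eqref{eq:poly} gives $b_n\asymp1/n$, and
$b_{n-1}=\ip{x^n}{w^{n-1}}$ gives the matching lower bound on $\|x^n\|$.

\textbf{Step 4: The constants.} Let the dual solution be unique. Case (i) is
covered by Theorem \ref{thm:main}(ii). In case (ii), apply Lemma
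\ref{lem:seq} with $\kappa=1$ and with
\[
\varphi(w^n),\ \ 2p_n,\ \ E/2,\ \ K/4
\qquad\text{in place of}\qquad b_n,\ \ p_n,\ \ E,\ \ K .
\]
Conditions (L1), (L3) and (L4) follow from \eqref{eq:chi} and Lemmas
\ref{lem:basic} and \ref{lem:avg}. Condition (L2) follows from
\eqref{eq:phidilute}. For (L5), inequality \eqref{eq:p} now reads
$d_n\le(K_n/4)(2p_n)$, and $d_n-\varphi(w^n)=\chi_n$ is negligible. Hence
$\frac n2\|x^n\|^2=nd_n\to K/4$.
\end{proof}

\begin{example}
(All three regimes occur) Let $X=\mathbb R^2$, $x_0=(0,1)$, $z^0=0$ and
$0\le M<\frac12$. For small $\sigma>0$ and $\theta\ge0$, let
\[
C_1=\{\xi:\sigma\xi_1+\xi_2\le\theta\},\qquad C_2=\{\xi:\xi_2\le0\}.
\]
Then $x^*=0$, the only dual solution is $(0,x_0)$, and $K=(1-M)^2$. After the
first step the dual value is $\frac12(1-\theta)^2/(1+\sigma^2)$, so $d_1$ is
small. For $n\ge2$,
\[
\|t_nw^{n-1}\|=\|x_0-x^n-\tilde z_1^n-\tilde z_2^n\|\ge1-2M-3\sqrt{2d_1}>0 .
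\]
Since $\|\tilde z_1^1\|>M$, the inequality of $C_1$ has positive weight in every
$H^n$ with $n\ge1$.

If $\theta>0$, we are in case (i). If $\theta=0$, then $G$ is the ray through
$(-1,0)$, and $w^n$ has a positive first coordinate. This is case (ii), and
\[
d_n\sim\frac{(1-M)^2}{4n},\qquad\|x^n-x^*\|\sim\frac{1-M}{\sqrt{2n}} .
\]
So neither rate in \cite[Theorem 3.2]{Pan17} can be improved. If the two sets
are interchanged, then $x^1=x^*$ and we are in case (iii). Without the cap,
convergence is linear in all three instances.
\end{example}

\section{The exact rate of Haugazeau's algorithm}\label{sec:haug}

Let $r_1=0$, and write $H(p,q)=\{x:\ip{p-q}{x-q}\le0\}$. Haugazeau's algorithm
starts from $x^0=x_0$. In sweep $n$ it sets $x^{n,0}=x^{n-1}$, takes $x^{n,i}$ to
be the projection of $x_0$ onto
\[
H(x_0,x^{n,i-1})\cap H\big(x^{n,i-1},P_{C_i}(x^{n,i-1})\big)\qquad(i=1,\dots,r),
\]
and sets $x^n=x^{n,r}$. Both halfspaces contain $\bar C$, and all iterates
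converge to $x^*$ \cite{Hau68}, \cite[Chapter 29]{BC11}. The aggregated
halfspace is now $H(x_0,x^n)$, and the gap and the slack are
\[
d_n=\tfrac12\|x_0-x^*\|^2-\tfrac12\|x_0-x^n\|^2,\qquad
b_n=\ip{x_0-x^n}{x^n-x^*}\ge0 .
\]

\begin{thm}\label{thm:haug}
(Haugazeau's algorithm) Suppose each $C_i$ with $x^*\in\partial C_i$ has
exactly one unit outward normal $a_i$ at $x^*$, and these $a_i$ are linearly
independent. Suppose $x_0-x^*=\sum_i\lambda_ia_i$, where $\lambda_i\ge0$ and at
least two $\lambda_i$ are positive. Let $\vartheta_i$ be the angle between $a_i$
and $x_0-x^*$. If $b_n>0$ for infinitely many $n$, then
\[
\lim_{n\to\infty}nd_n=\frac12\sum_i\lambda_i^2\sin^2\vartheta_i>0,
\qquad\liminf_{n\to\infty}n\|x^n-x^*\|>0 .
\]
\end{thm}

\begin{proof}
Let $x^*=0$, so that $d_n=b_n+\frac12\|x^n\|^2$. The sets with $0$ in their
interior cause no movement for large $n$, and we omit them. Put
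$\Delta_i^n=x^{n,i-1}-x^{n,i}$ and $s_n=\|\Delta^n\|$. Let $Q$ be the orthogonal
projection onto $x_0^\perp$, and let $E_i=\lambda_iQa_i$. Then $\sum_i E_i=0$,
and $K=\frac12\|E\|^2$ is the claimed limit. No $a_i$ is parallel to $x_0$, so
$K>0$.

\textbf{Step 1: One late step.} Let $x=x^{n,i-1}$ and $x^+=x^{n,i}$. Suppose
$x\notin C_i$. Put $q=P_{C_i}(x)$ and $\nu=(x-q)/\|x-q\|$. Then $\nu=a_i+o(1)$,
because the normal cone map has a closed graph. The optimality conditions give
\[
x_0-x^+=t(x_0-x)+\tau\nu,\qquad t,\tau\ge0 .
\]
Thus $\Delta_i^n=-(1-t)(x_0-x)+\tau\nu$. Since $x_0$ and $a_i$ are linearly
independent, $|1-t|+\tau=O(s_n)$, and so $t>0$. Also $\tau>0$, as otherwise
$x^+$ would be the projection $x$ of $x_0$ onto the first halfspace. Both
constraints are therefore active:
\[
\ip{x_0-x}{x^+-x}=0,\qquad\ip{\nu}{x^+-q}=0 .
\]
It follows that the gap falls by $\frac12\|\Delta_i^n\|^2$, and that the slack
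changes from $b$ to $tb+\tau\ip{\nu}{q}\ge tb$. Writing $\epsilon_i^n=1-t$ and
$\tau_i^n=\tau$, we also get
\begin{equation}\label{eq:hstep}
\Delta_i^n=-\epsilon_i^nx_0+\tau_i^na_i+o(s_n)=\tau_i^nQa_i+o(s_n).
\end{equation}
Since $\ip{a_i}{q}\le0$, we have $\ip{a_i}{x^+}\le\ip{a_i-\nu}{x^+-q}$. Moreover
$\|x^+-q\|\le\|\Delta_i^n\|$, so
\begin{equation}\label{eq:hfeas}
\max\{\ip{a_i}{x^{n,i}},0\}=o(s_n).
\end{equation}
If $x\in C_i$, then $x^+=x$, and these conclusions hold with
$\epsilon_i^n=\tau_i^n=0$.

\textbf{Step 2: Averaging.} Define $p_n$ by
\[
Kp_n=\sum_i\lambda_i\Big(\ip{a_i}{x^n-x^{n,i}}+\max\{\ip{a_i}{x^{n,i}},0\}\Big).
\]
Then $p_n=O(s_n)$ and $d_n+(d_n-b_n)=\ip{x_0}{x^n}\le Kp_n$. By Step 1,
$b_n>0$ for all large $n$. So (L1), (L3) and (L5) hold with $\mu_n=0$ and
$\kappa=1$. As before, (L1) makes every $o(s_n)$ sequence negligible.

Let $\epsilon_n=\sum_i\epsilon_i^n$. The sum $\sum_i\Delta_i^n=x^{n-1}-x^n$ is
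negligible, so \eqref{eq:hstep} gives
$\sum_i(\tau_i^n-\epsilon_n\lambda_i)a_i\approx0$. By linear independence,
$\tau_i^n\approx\epsilon_n\lambda_i$, and hence $\Delta^n\approx\epsilon_nE$.
Using \eqref{eq:hfeas} and $\sum_i E_i=0$, we find
\[
Kp_n\approx-\sum_{i<j}\lambda_i\ip{a_i}{\Delta_j^n}
\approx-\epsilon_n\sum_{i<j}\ip{E_i}{E_j}=K\epsilon_n .
\]
So $p_n\approx\epsilon_n$, which gives (L4). Step 1 gives
$\log(b_{n-1}/b_n)\le\epsilon_n+O(s_n^2)$, and (L2) follows. Lemma
\ref{lem:seq} now shows that $nd_n\to K$ and $nb_n\to K$. The primal bound
follows from $b_n\le\|x_0-x^n\|\,\|x^n\|$.
\end{proof}

\begin{rem}
(What is not settled) We do not know whether condition (S) can be removed from
Theorem \ref{thm:main}(ii) when $M>0$. For sets that are not polyhedral, we
have not classified the runs that are not slack. When the dual solution is not
unique, Proposition \ref{prop:lower} and Theorem \ref{thm:poly} give orders of
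magnitude but no constants.
\end{rem}

\end{document}
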